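# Sharp rates for the inertial Forward–Backward algorithm when the damping is prescribed only on average

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inertial Forward–Backward algorithm for convex minimization in a Hilbert space, with step size $\gamma$ and Lipschitz constant $L$. For the momentum $a_n=n/(n+b)$ with $0<b<3$, Apidopoulos, Aujol and Dossal proved the rate $O(n^{-2b/3})$. We treat sequences in $[0,1]$ of the form $a_n=1-b_n/n+\varepsilon_n+(\phi_{n+1}-2\phi_n+\phi_{n-1})$, where $b_n\ge0$ has bounded variation, $\varepsilon_n$ is absolutely summable, and $\phi_n$ either vanishes or has asymptotic oscillation less than $(1-\gamma L)/4$. For each such sequence the worst-case error has the exact order $\exp(-\sum_{k\le n}\min\{2,2b_k/3\}/k)$. Within this class, the rate $O(n^{-2})$ holds on every problem if and only if $\sum(3-b_n)_+/n<\infty$. When $\gamma L<1$, the class contains random sequences and sequences equal to $1$ at most iterations. If the smooth or the non-smooth term of the objective is absent, the bound on the oscillation becomes $1/4$, and this constant cannot be increased.

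**Keywords** Convex optimization · Inertial FB algorithm · Nesterov's rule · Irregular momentum · Worst-case rate

**Mathematics Subject Classification** 90C25 · 65K10 · 90C60

## 1 Introduction

Let $\mathcal H$ be a real Hilbert space. We consider the problem

$$\min_{x\in\mathcal H}F(x),\qquad F=f+g,\tag{M}$$

under the following standing assumptions:

- H.1 $f$ is convex and differentiable, and $\nabla f$ is $L$-Lipschitz for some $L\ge0$.
- H.2 $g:\mathcal H\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semi-continuous.
- H.3 $F$ has a minimizer $x^*$.

Fix $\gamma>0$ with $\gamma L\le1$ and put $T(x)=\operatorname{prox}_{\gamma g}(x-\gamma\nabla f(x))$. The Forward–Backward algorithm iterates $T$ and has error $O(1/n)$. Its inertial version (i-FB) is

$$x_n=T(y_{n-1}),\qquad y_n=x_n+a_n(x_n-x_{n-1}).\tag{1.1}$$

The acceleration of Nesterov [18] and of Beck and Teboulle [10] uses $a_n=(s_n-1)/s_{n+1}$, where the positive numbers $s_n$ obey Nesterov's rule

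$$s_{n+1}^2-s_{n+1}\le s_n^2.\tag{NR}$$

For $a_n=n/(n+b)$ the rule corresponds to $b\ge3$ and gives the rate $O(n^{-2})$. When $b>3$ the iterates converge weakly [5,13] and the rate is $o(n^{-2})$ [7]. Convergence of the iterates for $b=3$ was proved recently in [12,15].

For $0<b<3$, Apidopoulos, Aujol and Dossal [2] proved

$$F(x_n)-F(x^*)=O(n^{-2b/3}).\tag{1.2}$$

Attouch, Chbani and Riahi [6] independently obtained every smaller exponent, and Chen, Shi and Yuan [14] added rates for the gradient mapping. For the continuous model $\ddot x+\frac bt\dot x+\partial F(x)\ni0$, the exponent $2b/3$ is optimal [1] and trajectories need not converge [17].

General momentum sequences were studied by Attouch and Cabot [3] under conditions of the type (NR). In continuous time, [4] treats general damping coefficients, including subcritical ones, that satisfy a differential inequality. These conditions constrain the damping at every instant.

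We show that, for the algorithm, it is enough to control averages of the damping $1-a_n$. For the class of sequences in Theorem 2, whose averaged damping is $b_n/n$ with $b_n$ of bounded variation, the worst-case error has the exact order

$$\rho_n=\exp\Big(-\sum_{k=1}^n\frac{\min\{2,\,2b_k/3\}}{k}\Big)\tag{1.3}$$

(Theorems 2 and 3). The parameter $b_n$ may cross the critical value $3$ infinitely often. For $a_n=n/(n+b)$ we recover the exponent of (1.2). The gain lies in the range of sequences covered and in the exact rate for each of them. There are three main consequences.

- If $\gamma L<1$, the damping can be redistributed arbitrarily inside consecutive windows of length $O(n^\beta)$, $\beta<1/2$, without changing the rate (Corollary 1).
- Suppose $f=0$ or $g=0$, and $0<b\le3$. The damping $b/n$ can be switched off during pauses of $c\sqrt n$ iterations, provided it is made up at the two ends of each pause. The rate $O(n^{-2b/3})$ survives if $c<\sqrt{2/b}$ and can fail if $c>\sqrt{2/b}$ (Corollary 2 and Theorem 4).
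- Within our class, acceleration is characterized by the condition $\sum(3-b_n)_+/n<\infty$ (Corollary 3).

Section 2 fixes the notation and the class of sequences. Section 3 proves the upper bound and Section 4 the lower bounds. Two elementary lemmas on sequences are in the Appendix.

## 2 Definitions and basic notions

The proximal operator of $g$ is characterized by

$$x=\operatorname{prox}_g(y)\iff y-x\in\partial g(x).\tag{2.1}$$

We use three standard facts from [8].

1. The operator $T$ is non-expansive and fixes $x^*$.
2. The Moreau envelope $\tilde g(x)=\min_z\{g(z)+\frac12\|z-x\|^2\}$ is convex, has a $1$-Lipschitz gradient, and satisfies $\tilde g\le g$ and $\mathrm{Id}-\nabla\tilde g=\operatorname{prox}_g$. It has the same minimum and minimizers as $g$.
3. Every convex function with a $1$-Lipschitz gradient is the Moreau envelope of a function satisfying H.2 [8, Theorem 18.15].

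We write $u_+=\max\{u,0\}$, and $u_n\asymp u'_n$ when the ratio stays between two positive constants. The letters $c,C$ denote positive constants that may change from line to line.

**Definition 1** A sequence $\{a_n\}_{n\ge1}$ in $[0,1]$ satisfies (A) if

$$a_n=1-\frac{b_n}{n}+\varepsilon_n+(\phi_{n+1}-2\phi_n+\phi_{n-1}),\tag{A}$$

where $b_n\ge0$, $\sum|b_{n+1}-b_n|<\infty$, $\sum|\varepsilon_n|<\infty$, and $\{\phi_n\}_{n\ge0}$ is bounded. We then define $\rho_n$ by (1.3) and set

$$\operatorname{osc}\phi=\limsup\phi_n-\liminf\phi_n.$$

To such a decomposition we attach

$$\delta_n=\phi_n-\phi_{n-1},\qquad \chi_n=1-a_n+\frac1n,$$

$$\omega_n=\chi_n(\chi_n+|\delta_n|+|\delta_{n+1}|)+|\varepsilon_n|+|b_{n+1}-b_n|.$$

By Lemma 5 in the Appendix, $\delta_n\to0$, $\chi_n\to0$ and $\sum\omega_n<\infty$.

## 3 Convergence analysis for i-FB with irregular momentum

**Algorithm 1 (i-FB)** Let $\gamma>0$ with $\gamma L\le1$, let $a_n\in[0,1]$, and let $x_0=y_0\in\mathcal H$. For $n\ge1$, compute $x_n$ and $y_n$ by (1.1).

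The result we extend is the following.

**Theorem 1** (Apidopoulos, Aujol and Dossal [2]) *Let $a_n=n/(n+b)$ with $0<b<3$. Then (1.2) holds. If the iterates are bounded, then also $\|x_n-x_{n-1}\|=O(n^{-b/3})$.*

Here is our main result.

**Theorem 2** *Let $\gamma L\le1$ and let $\{a_n\}$ satisfy (A). Assume one of the following:*

- *(i) $\phi\equiv0$;*
- *(ii) $\operatorname{osc}\phi<(1-\gamma L)/4$;*
- *(iii) $g=0$ and $\operatorname{osc}\phi<1/4$.*

*Then there is a constant $C$, depending only on the sequences in (A) and on $\gamma L$, such that for all $n\ge1$*

$$\gamma\big(F(x_n)-F(x^*)\big)+\|x_n-x_{n-1}\|^2+\frac{\|x_n-x^*\|^2}{n^2}\le C\rho_n\|x_0-x^*\|^2.\tag{3.1}$$

Theorem 1 is contained in case (i) with $b_n\equiv b$, and no boundedness assumption is needed. When $f=0$ we may take $L=0$, so that (ii) reads $\operatorname{osc}\phi<1/4$.

**Corollary 1** *Assume $\gamma L<1$. Let $a_n\in[0,1]$, and let $b_n\ge0$ have bounded variation. Let $0=m_0<m_1<\cdots$ be integers with $m_{i+1}-m_i=O(m_i^\beta)$ as $i\to\infty$, for some $\beta<1/2$. If*

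$$\sum_i\Big|\sum_{m_i<n\le m_{i+1}}\Big(1-a_n-\frac{b_n}n\Big)\Big|<\infty,\tag{3.2}$$

*then (A) and (ii) hold with this sequence $\{b_n\}$, and so does (3.1).*

**Corollary 2** *Let $b>0$, and let $m_1<m_2<\cdots$ be positive integers with*

$$\Gamma:=\limsup_i\frac{(m_{i+1}-m_i)^2}{m_i}<\infty.$$

*Suppose that $a_n\in[0,1]$ and, apart from finitely many terms,*

$$a_{m_i}=1-b\,\frac{m_{i+1}-m_{i-1}}{2m_i},\qquad a_n=1\quad\text{for all other }n.\tag{3.3}$$

*Then (A) holds with $b_n\equiv b$ and $\operatorname{osc}\phi\le b\Gamma/8$. Hence $F(x_n)-F(x^*)=O(n^{-\min\{2,2b/3\}})$ if $b\Gamma<2(1-\gamma L)$, or if $g=0$ and $b\Gamma<2$.*

**Remark 1** Let $\gamma L<1$, $b=3$ and $m_i=\lfloor i^q\rfloor$ with $1<q<2$. Corollary 2 gives the rate $O(n^{-2})$, although only about $n^{1/q}$ of the first $n$ steps are damped. Nesterov's rule cannot hold here: it forces $s_{n+1}\le s_n+1$, whereas $a_n=1$ means $s_{n+1}=s_n-1$.

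**Remark 2** Let $\gamma L<1$ and $a_n=n/(n+B_n)$, where the $B_n\ge0$ are independent, uniformly bounded random variables with mean $b$. For $m_i=\lfloor i^{3/2}\rfloor$ and $b_n\equiv b$, the $i$-th term of (3.2) has expectation $O(i^{-5/4})$. So the rate $O(n^{-\min\{2,2b/3\}})$ holds almost surely.

*Proof (Corollary 1).* On each window choose numbers $\theta_n\ge0$ with the same sum as the $b_n/n$, by only increasing or only decreasing the numbers $1-a_n$. By (3.2), $\sum|1-a_n-\theta_n|<\infty$. The sequence $u_n=\sum_{k<n}(b_k/k-\theta_k)$ vanishes at the first index of each window. It is therefore $O(n^{\beta-1})$, hence square summable. Since $1-\theta_n=1-b_n/n+u_{n+1}-u_n$, Lemma 6 gives (A) with $\operatorname{osc}\phi$ as small as we wish. □

*Proof (Corollary 2).* Put $l_i=m_{i+1}-m_i$. Let $\phi_n=0$ for $n<m_1$, and

$$\phi_n=-\frac{b}{2m_i}(n-m_i)(m_{i+1}-n)\qquad(m_i\le n\le m_{i+1}).$$

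Then $\operatorname{osc}\phi\le b\Gamma/8$. Define $\varepsilon_n$ by (A) with $b_n\equiv b$. For large $i$, a direct computation gives

$$\varepsilon_n=\frac bn-\frac b{m_i}\quad(m_i<n<m_{i+1}),\qquad \varepsilon_{m_{i+1}}=\frac{b(l_i-1)}2\Big(\frac1{m_i}-\frac1{m_{i+1}}\Big).$$

Thus $\sum|\varepsilon_n|\le C+C\sum l_i^2/m_i^2\le C+C\sum l_i\,m_i^{-3/2}<\infty$. □

We turn to Theorem 2. We start from the Lyapunov sequence of [2,5,6,20], with parameters that follow $b_n$. The last term of (A) produces an error that is in general not summable. We remove it by adding two correctors, a classical device in averaging theory [11]. What remains is essentially $\phi_n$ times a second difference of the kinetic energy. Non-expansiveness of $T$ bounds this difference from above by the squared residual $\|y_{n-1}-x_n\|^2$, which the algorithm dissipates. The same dissipation was used in [14] to estimate gradients.

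After multiplying $f$ and $g$ by $\gamma$ and translating, we assume in the proofs that $\gamma=1$, $x^*=0$ and $F(0)=0$. We put $\eta=1-\gamma L$, $v_0=0$, $a_0=1$, and

$$w_n=F(x_n),\qquad v_n=x_n-x_{n-1},\qquad G_n=y_{n-1}-x_n,$$

$$K_n=\tfrac12\|v_n\|^2,\qquad R_n=\tfrac12\|G_n\|^2,\qquad h_n=\tfrac12\|x_n\|^2,\qquad d_n=h_n-h_{n-1}.$$

Then $v_{n+1}=a_nv_n-G_{n+1}$, and for $n\ge1$

$$J_n:=K_n-a_{n-1}^2K_{n-1}=-\langle G_n,v_n\rangle-R_n,\qquad |J_n|\le R_n+2\sqrt{R_nK_n}.\tag{3.4}$$

**Lemma 1** *For $n\ge1$ define*

$$r_n=w_n+a_n^2K_n-w_{n+1}-K_{n+1},\qquad r'_n=a_nd_n+a_n(1+a_n)K_n-w_{n+1}-d_{n+1}.$$

*Then $r_n\ge\eta R_{n+1}$, $r'_n\ge0$ and $w_n+K_n\le5h_0$. Moreover*

$$J_{n+1}\le a_nJ_n+(1+a_n)R_n,\tag{3.5}$$

*with equality when $G_{n+1}=G_n$.*

*Proof.* The descent lemma, the convexity of $f$ and (2.1) give the usual inequality (compare [10,13])

$$F(Ty)\le F(x)+\tfrac12\|y-x\|^2-\tfrac12\|Ty-x\|^2-\tfrac\eta2\|Ty-y\|^2.$$

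Taking $(y,x)=(y_n,x_n)$ gives the bound on $r_n$. Expanding $\|y_n\|^2$ shows that

$$r'_n=\tfrac12\|y_n\|^2-h_{n+1}-w_{n+1},\tag{3.6}$$

so $(y,x)=(y_n,0)$ gives $r'_n\ge0$. Taking $(y,x)=(x_0,0)$ gives $w_1+h_1\le h_0$, whence $w_1+K_1\le5h_0$. The sequence $w_n+K_n$ is non-increasing because $r_n\ge0$.

Finally, non-expansiveness gives $\|v_{n+1}\|\le\|y_n-y_{n-1}\|=\|a_nv_n-G_n\|$, with equality if $G_{n+1}=G_n$. Squaring and using (3.4) yields (3.5). □

Let $\alpha_n=\min\{2,2b_n/3\}$ and $A_0=1$. For $n\ge1$ set

$$\kappa_n=\frac{\alpha_n}{n+2},\qquad A_n=\frac{A_{n-1}}{1-\kappa_n},\qquad \lambda_n=\kappa_nA_n,\qquad \mu_n=\lambda_n\frac{b_n+1-\alpha_n}{n+2}.$$

Then $\lambda_n=A_n-A_{n-1}$ and $A_n\asymp1/\rho_n$. Also $1\le A_n/A_m\le(n/m)^2$ for $n\ge m\ge1$. With

$$z_n=v_n+\kappa_nx_{n-1}=(1-\kappa_n)v_n+\kappa_nx_n,$$

our energy is

$$\begin{aligned}E_n&=A_n\Big(w_n+\tfrac12\|z_n\|^2+\frac{\alpha_n(b_n+1-2\alpha_n)}{(n+2)^2}\,h_{n-1}\Big)\\&=A_nw_n+A_{n-1}K_n+\lambda_nd_n+\mu_nh_{n-1}.\end{aligned}\tag{3.7}$$

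The three terms in the first line are non-negative. The quantity we have to bound is

$$S_n=A_n\big(w_n+K_n+h_n/n^2\big).$$

Since $d_n=\langle v_n,x_n\rangle-K_n$, we have $A_n|d_n|\le2nS_n$.

**Lemma 2** *We have $E_n\le CS_n$. For $n\ge m\ge1$, with $C$ independent of $m$ and $n$,*

$$S_n\le C\Big(S_m+\max_{m\le k\le n}E_k\Big).$$

*Proof.* The first bound follows from (3.7) and $h_{n-1}\le2h_n+2K_n$. From $x_k=(1-\kappa_k)x_{k-1}+z_k$ and $A_k(1-\kappa_k)^2\le A_{k-1}$ we get

$$\sqrt{A_k}\,\|x_k\|\le\sqrt{A_{k-1}}\,\|x_{k-1}\|+\sqrt{2E_k}.$$

Summing over $m<k\le n$ gives the required bound for $A_nh_n/n^2$. The other two terms of $S_n$ are controlled by $A_nw_n\le E_n$ and $\|v_n\|\le3\|z_n\|+6\|x_n\|/n$. □

The corrected energy is

$$H_n=E_n-\delta_nY_n+2\phi_nA_nJ_n,\qquad\text{where }Y_n=2A_nK_n+\lambda_nd_n=O(S_n).$$

The next lemma is a two-sided estimate, and we shall also use it for the lower bound.

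**Lemma 3** *Under (A), for $n\ge1$,*

$$\begin{aligned}H_{n+1}-H_n={}&-A_nr_n-(1-\delta_{n+1})\lambda_{n+1}r'_n-Q_n\\&+2\phi_n(A_{n+1}J_{n+1}-A_nJ_n)+O(\omega_nS_n),\end{aligned}\tag{3.8}$$

*where the implied constant depends only on the sequences in (A), and*

$$Q_n=\frac{2(b_n-3)_+}{n}A_nK_n+\frac{2(3-b_n)_+}{3n}\mu_nh_n\ge0.\tag{3.9}$$

*Proof.* We compute the variation of $E_n$, then that of $Y_n$, and combine them.

*Step 1.* By (3.7),

$$E_{n+1}=A_n(w_{n+1}+K_{n+1})+\lambda_{n+1}(w_{n+1}+d_{n+1})+\mu_{n+1}h_n.$$

The definitions of $r_n$ and $r'_n$ therefore give

$$\begin{aligned}E_{n+1}-E_n={}&-A_nr_n-\lambda_{n+1}r'_n+\big[a_n^2A_n+a_n(1+a_n)\lambda_{n+1}-A_{n-1}\big]K_n\\&+\big[a_n\lambda_{n+1}-\lambda_n+\mu_n\big]d_n+\big[\mu_{n+1}-\mu_n\big]h_n.\end{aligned}$$

Write $\psi_n=\delta_{n+1}-\delta_n$. Each of $n^{-2}$, $(1-a_n)/n$, $(1-a_n)^2$, $|\varepsilon_n|$ and $|b_{n+1}-b_n|$ is at most $\omega_n$. Hence

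$$a_n=1-\frac{b_n}n+\psi_n+O(\omega_n),\qquad a_n^2=1-\frac{2b_n}n+2\psi_n+O(\omega_n).$$

Likewise $A_{n+1}=A_n(1+\alpha_n/n+O(\omega_n))$, and so

$$\lambda_{n+1}=\lambda_n\Big(1+\frac{\alpha_n-1}n\Big)+O\Big(\frac{\omega_nA_n}n\Big),\qquad \mu_{n+1}=\mu_n\Big(1+\frac{\alpha_n-2}n\Big)+O\Big(\frac{\omega_nA_n}{n^2}\Big).$$

The three brackets are therefore, in order,

$$A_n\Big(\frac{3\alpha_n-2b_n}n+2\psi_n+O(\omega_n)\Big),\qquad \psi_n\lambda_n+O\Big(\frac{\omega_nA_n}n\Big),\qquad \frac{\alpha_n-2}n\mu_n+O\Big(\frac{\omega_nA_n}{n^2}\Big).$$

Since $2b_n-3\alpha_n=2(b_n-3)_+$ and $2-\alpha_n=\frac23(3-b_n)_+$, we obtain

$$E_{n+1}-E_n=-A_nr_n-\lambda_{n+1}r'_n-Q_n+\psi_nY_n+O(\omega_nS_n).\tag{3.10}$$

*Step 2.* In $Y_{n+1}$, substitute $K_{n+1}=J_{n+1}+a_n^2K_n$ and express $d_{n+1}$ through $r'_n$. Using $0\le w_{n+1}\le w_n+K_n$ and $\lambda_{n+1}=O(A_n/n)$, we find

$$Y_{n+1}-Y_n=2A_{n+1}J_{n+1}-\lambda_{n+1}r'_n+O\big((\chi_n+\omega_n)S_n\big).\tag{3.11}$$

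*Step 3.* We have the two identities

$$\delta_{n+1}Y_{n+1}-\delta_nY_n=\psi_nY_n+\delta_{n+1}(Y_{n+1}-Y_n),$$

$$\phi_{n+1}A_{n+1}J_{n+1}-\phi_nA_nJ_n=\delta_{n+1}A_{n+1}J_{n+1}+\phi_n(A_{n+1}J_{n+1}-A_nJ_n).$$

Combine them with (3.10) and (3.11). The terms $\psi_nY_n$ and $2\delta_{n+1}A_{n+1}J_{n+1}$ cancel. Since $|\delta_{n+1}|(\chi_n+\omega_n)\le C\omega_n$, this proves (3.8). □

*Proof (Theorem 2).* In case (iii), $f$ is the Moreau envelope of some function $g_1\ge f$. The iterates are those of the problem with smooth part $0$ and non-smooth part $g_1$, and the minimum and minimizers are the same. So (iii) follows from (ii) with $L=0$.

Assume (ii). After adding a constant to $\phi$, we have $0\le\phi_n\le\bar\phi<\eta/4$ for large $n$. Below, the meaning of "large" and all $o(1)$ terms depend only on the sequences in (A) and on $\eta$. Set

$$\widetilde H_n=H_n+\eta A_{n-1}R_n.$$

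We have $|a_nA_{n+1}-A_n|\le C\chi_nA_n$. By (3.5) and (3.4), for large $n$,

$$\begin{aligned}2\phi_n(A_{n+1}J_{n+1}-A_nJ_n)&\le4\bar\phi A_{n+1}R_n+C\chi_nA_n\big(R_n+\sqrt{R_nK_n}\big)\\&\le\eta A_{n-1}R_n+C\chi_n^2S_n.\end{aligned}$$

The second line uses Young's inequality, together with $4\bar\phi<\eta$, $\chi_n\to0$ and $A_{n+1}/A_{n-1}\to1$. Lemmas 1 and 3 now give, for large $n$,

$$\widetilde H_{n+1}\le\widetilde H_n+C\omega_nS_n.\tag{3.12}$$

Next we bound $\widetilde H_n$ from below. Non-expansiveness gives $\langle G_n,x_n\rangle+R_n=\frac12\|y_{n-1}\|^2-h_n\ge0$, hence $\langle G_n,x_{n-1}\rangle\ge-2R_n-K_n$. Therefore

$$J_n=-\langle G_n,z_n\rangle+\kappa_n\langle G_n,x_{n-1}\rangle-R_n\ge-\tfrac12\|z_n\|^2-2(1+\kappa_n)R_n-\kappa_nK_n.$$

We have $2\bar\phi\le\frac12$, and $4\bar\phi(1+\kappa_n)A_n\le\eta A_{n-1}$ for large $n$. Since $\delta_n\to0$, it follows that

$$\widetilde H_n\ge\tfrac12E_n-o(1)S_n.\tag{3.13}$$

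In case (i) we take $\widetilde H_n=E_n$. Then (3.12) follows directly from Lemmas 1 and 3, and (3.13) is trivial.

In both cases let $M=\max_{m\le k\le n}S_k$. By (3.12), (3.13), the summability of $\omega_k$ and Lemma 2,

$$M\le C\big(S_m+|\widetilde H_m|\big)+o(1)M,$$

where $o(1)\to0$ as $m\to\infty$, uniformly in $n$. Fix $m$ so that this factor is at most $1/2$.

By Lemma 1, $w_k$, $K_k$, $R_k$ and $h_k/k^2$ are at most $Ch_0$ for every $k\ge1$. So $S_1,\dots,S_m$ and $|\widetilde H_m|$ are at most $Ch_0$. Hence $S_n\le Ch_0$ for all $n$, which is (3.1). □

## 4 The worst case

We now show that neither the order $\rho_n$ nor the constant $1/4$ can be improved. Our examples pass the motion from one coordinate of $\ell^2$ to the next. Chains of this kind go back to Nesterov's lower bound [19]; see [16] for a recent use with the heavy ball method. A conic example valid for arbitrary momentum, built to disprove strong convergence, is given in [9]. In our construction each coordinate is a damped discrete analogue of a quadratic B-spline.

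### 4.1 A family of piecewise linear problems

For $s\le n$ put

$$\Pi(s,n)=\prod_{k=s}^{n-1}a_k,\qquad \sigma(s,n)=\sum_{i=s+1}^n\Pi(i,n).$$

Choose integer *knots* $0=n_0<n_1<\cdots$ such that $P_j=n_j-n_{j-1}\ge2$, and $a_n>0$ for $n\ge n_1$. *Block* $j$ is the integer interval $(s,t]=(n_{j-1},n_j]$. Write $\Pi_j=\Pi(s,t)$ and $\sigma_j=\sigma(s,t)$.

Given $v_s$ and $v_t$, there is a unique vector $\zeta_j$ such that the recursion $v_n=a_{n-1}v_{n-1}-\zeta_j$ leads from $v_s$ to $v_t$. Explicitly, $\zeta_j=(\Pi_jv_s-v_t)/\sigma_j$, and

$$v_n=\Pi(s,n)v_s-\sigma(s,n)\zeta_j=\frac{\Pi(s,n)\sigma(n,t)}{\sigma_j}\,v_s+\frac{\sigma(s,n)}{\sigma_j}\,v_t.\tag{4.1}$$

The displacement over the block is $q_jv_s+p_jv_t$, where

$$q_j=\frac1{\sigma_j}\sum_{n=s+1}^t\Pi(s,n)\sigma(n,t),\qquad p_j=\frac1{\sigma_j}\sum_{n=s+1}^t\sigma(s,n).$$

Here $p_j>0$, and $q_j>0$ for $j\ge2$. Put $D_j=p_j+q_{j+1}$.

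All products $\Pi(i,n)$ within the block lie in $[\Pi_j,1]$. Hence $\sigma_j\asymp p_j\asymp q_j\asymp P_j$ whenever $\Pi_j\ge c$. If $\Pi_j\to1$ and $P_j\to\infty$, then $\sigma_j\sim P_j$ and $p_j\sim q_j\sim P_j/2$.

**Lemma 4** *Let $\{e_j\}_{j\ge1}$ be the canonical basis of $\ell^2$. There are a function $g$ satisfying H.2, with $\min g=g(0)=0$, and numbers $U_j,V_j>0$ $(j\ge1)$, such that i-FB with $f=0$, $\gamma=1$ and $x_0=e_1$ has the following properties.*

*(a) $G_n=\zeta_j$ on block $j$, and $r_n=r'_n=R_{n+1}$ for all $n\ge1$.*

*(b) $D_1U_1=1$, $D_{j+1}U_{j+1}=D_jV_j$, and*

$$v_{n_j}=-U_je_j+V_je_{j+1},\qquad x_{n_j}=q_{j+1}U_je_j+p_jV_je_{j+1}.\tag{4.2}$$

*(c) With $V_0=0$ and $W_j=w_{n_j}$, we have $w_n\ge\min\{W_{j-1},W_j\}$ on block $j$, and*

$$\begin{aligned}\sigma_jW_j&=q_{j+1}U_j(\Pi_jV_{j-1}+U_j)-p_jV_j^2,\\ \sigma_{j+1}W_j&=p_jV_j(\Pi_{j+1}V_j+U_{j+1})-\Pi_{j+1}q_{j+1}U_j^2.\end{aligned}\tag{4.3}$$

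*Proof.* We first choose the numbers. Set $U_1=1/D_1$. Given $V_{j-1}$ and $U_j$, substitute $U_{j+1}=D_jV_j/D_{j+1}$ in (4.3). Both right-hand sides become affine in $V_j^2$. The first decreases from a positive value and the second increases from a negative value. So exactly one $V_j>0$ makes the two equations define the same number $W_j$. Adding $\Pi_{j+1}$ times the first equation to the second gives

$$(\Pi_{j+1}\sigma_j+\sigma_{j+1})W_j=\Pi_j\Pi_{j+1}q_{j+1}V_{j-1}U_j+p_jV_jU_{j+1}>0.\tag{4.4}$$

Next we define the trajectory. Prescribe $v_0=0$ and the velocities $v_{n_j}$ in (4.2). Fill in each block by (4.1), and put $x_n=e_1+\sum_{k\le n}v_k$. The formula for $x_{n_j}$ follows by induction from the displacement formula and the relations between $U_j$ and $V_j$. Also

$$\sigma_j\zeta_j=-\Pi_jU_{j-1}e_{j-1}+(\Pi_jV_{j-1}+U_j)e_j-V_je_{j+1},\tag{4.5}$$

where the first term is absent for $j=1$. Thus (4.3) says that $\langle\zeta_j,x_{n_j}\rangle=\langle\zeta_{j+1},x_{n_j}\rangle=W_j$. We also have $W_0:=\langle\zeta_1,x_0\rangle>0$. Define

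$$g(x)=\max\Big\{0,\ \sup_j\langle\zeta_j,x\rangle\Big\}.$$

We claim that $g(x_n)=\langle\zeta_j,x_n\rangle$ for $n_{j-1}\le n\le n_j$.

We use a minimum principle. If $\langle u,\zeta_j\rangle\ge0$, then $\langle u,x_n\rangle$ attains its minimum over $[n_{j-1},n_j]$ at an endpoint. Indeed, once an increment $\langle u,v_n\rangle$ is non-positive, the recursion keeps all later increments in the block non-positive.

On this interval, only the coordinates $j-1$, $j$ and $j+1$ of $x_n$ can be non-zero. By (4.1), coordinate $j-1$ decreases to $0$ and coordinate $j+1$ increases from $0$. Coordinate $j$ is non-negative by the minimum principle. The only positive entry of $\zeta_i$ is the $i$-th. Hence $\langle\zeta_i,x_n\rangle\le0$ whenever coordinate $i$ of $x_n$ vanishes, and in particular when $|i-j|\ge2$.

The principle with $u=\zeta_j$ gives $\langle\zeta_j,x_n\rangle\ge\min\{W_{j-1},W_j\}>0$. For $i=j\pm1$, (4.5) gives $\langle\zeta_i,\zeta_j\rangle\le0$, so the principle applies to $u=\zeta_j-\zeta_i$. At the knot shared by blocks $i$ and $j$ we have $\langle u,x_n\rangle=0$. At the other endpoint coordinate $i$ vanishes, so $\langle u,x_n\rangle\ge0$. This proves the claim.

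It follows that $y_{n-1}-x_n=\zeta_j\in\partial g(x_n)$ on block $j$. By (2.1), $\{x_n\}$ is the i-FB sequence. Finally, $w_n=\langle G_{n+1},x_n\rangle$ and $w_{n+1}=\langle G_{n+1},x_{n+1}\rangle$. With (3.4) and (3.6), these give $r_n=r'_n=R_{n+1}$. □

### 4.2 Lower bounds for the i-FB algorithm

**Theorem 3** *Let $\{a_n\}$ satisfy (A) and let $\gamma>0$. There is $c>0$ such that, for every $N\ge1$, some problem on $\ell^2$ with $f=0$ and $\|x_0-x^*\|=1$ satisfies*

$$\gamma\big(F(x_N)-F(x^*)\big)\ge c\rho_N.\tag{4.6}$$

*If $\sum(3-b_n)_+/n=\infty$, a single problem satisfies (4.6) for infinitely many $N$.*

Since $n^2\rho_n\asymp\exp\big(\frac23\sum_{k\le n}(3-b_k)_+/k\big)$, Theorems 2 and 3 give the following criterion.

**Corollary 3** *Fix $\gamma$ and $L$ with $\gamma L\le1$. Assume (A), and (i) or (ii) of Theorem 2. Then $F(x_n)-F(x^*)=O(n^{-2})$ for every problem satisfying H.1–H.3, in every Hilbert space and from every starting point, if and only if*

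$$\sum_n\frac{(3-b_n)_+}{n}<\infty.$$

**Remark 3** On short windows, excess damping compensates for a deficit (Corollary 1). On long time scales it does not. Take a positive sequence with $a_n=1-b_n/n$ and $b_n=3+\sin(\log\log n)/\log n$ for large $n$. Then $\prod_{k\le n}a_k\asymp n^{-3}$, as for $a_n=n/(n+3)$. Yet the worst-case error has order $n^{-2}(\log n)^{2/(3\pi)}$.

**Theorem 4** *Let $0<b\le3$ and $\Gamma>2/b$. There are a sequence of the form (3.3) with this value of $\Gamma$, a number $\beta<2b/3$, and a problem on $\ell^2$ such that*

$$F(x_n)-F(x^*)=n^{-\beta+o(1)}.$$

*The problem can be chosen with $f=0$, or with $g=0$ and $\gamma L=1$.*

**Remark 4** These sequences have $\operatorname{osc}\phi\le b\Gamma/8$, which can be arbitrarily close to $1/4$. So the constant $1/4$ in Theorem 2 cannot be increased. We do not decide the borderline case $\operatorname{osc}\phi=1/4$, nor whether the factor $1-\gamma L$ is needed when both $f$ and $g$ are present. The lower bounds make no claim about a fixed finite dimension.

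*Proof (Theorem 3).* By scaling we take $\gamma=1$. First consider $g(x)=x_+/(N(N+1))$ on a line, with $x_0=1$. By induction, $|v_n|\le n/(N(N+1))$ and $x_n\ge1/2$ for $n\le N$. Hence

$$w_N\ge\frac1{2N(N+1)}.$$

This proves (4.6) for any bounded range of $N$, and for all $N$ when $\sum(3-b_n)_+/n<\infty$. We assume from now on that this series diverges. In particular, $\lim b_n\le3$.

*Step 1: the knots.* Call the integer interval $\mathcal C_k=(k^3,(k+1)^3]$ a *cell*. A cell is *high* if $b_n>3$ throughout it. Infinitely many cells are not high.

Let $k_0$ be large, let $N>(k_0+3)^3$, and put $n_1=k_0^3$. For $k>k_0$, make $k^3$ a knot unless both $\mathcal C_{k-1}$ and $\mathcal C_k$ are high. We also impose seven knots: $(k_0+1)^3$, and the endpoints of the five consecutive cells centred on the one containing $N$. Every block after the first is then a single cell or a union of high cells. We apply Lemma 4 with these knots.

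Fix a knot $n_{j^*}$ and let $M=\max\{S_n:n_1\le n\le n_{j^*}\}$. In Steps 2 and 3, constants are independent of $k_0$, $N$ and $j^*$. The symbol $o(1)$ refers to $k_0\to\infty$, uniformly in $N$ and $j^*$.

*Step 2: estimates on a block $(s,t]$ with index $j\le j^*$.* By Lemma 5, $\Pi(i,t)\ge c$ for $t/2\le i\le t$. So $\sigma_j\ge cP_j$. For $j\ge2$ we also have

$$\Pi(s,n)^2A_n\le CA_s(s/n)^4\qquad(s\le n\le t).$$

On a single cell this holds because $n\le2s$. On a union of high cells it holds because Lemma 5 gives $\Pi(s,n)\le C(s/n)^3$.

The formula $\zeta_j=(\Pi_jv_s-v_t)/\sigma_j$ now gives $A_t\|\zeta_j\|^2\le CM/P_j^2$. This also holds for $j=1$, since $v_0=0$. Hence, for $n\ge n_1$ in block $j$,

$$A_nR_n\le CM/P_j^2,\qquad A_n|J_n|\le CM/P_j.\tag{4.7}$$

For $j\ge2$, the first equality in (4.1) and the bound $\sigma(s,n)/P_j\le n/t$ yield $A_nK_n\le CM\big((s/n)^4+(n/t)^2\big)$. Therefore

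$$\sum_{s<n\le t}\frac{A_nK_n}n\le CM.\tag{4.8}$$

Since $\mathcal C_k$ has at least $3k^2$ elements, $\sum_j1/P_j=o(1)$.

*Step 3: the energy is almost conserved.* We show that the absolute values of the terms on the right of (3.8), summed over $n_1\le n<n_{j^*}$, total $o(1)M$.

- **The terms in $r_n$, $r'_n$ and $\omega_n$.** These are handled by Lemma 4(a), (4.7) and Lemma 5.

- **The term in $J_n$.** If $n$ is not a knot, (3.5) is an equality. With (3.4), this gives $|A_{n+1}J_{n+1}-A_nJ_n|\le CA_nR_n+C\chi_n^2M$. At the knot $n_j$, (4.7) bounds the same quantity by $CM(1/P_j+1/P_{j+1})$. The total is $o(1)M$.

- **The first part of $Q_n$.** The initial term satisfies $Q_{n_1}\le CM/n_1$. By (4.8), a later block contributes at most $CM$ times the maximum of $(b_n-3)_+$ on it. If its right endpoint is not an imposed knot, one of the two cells adjacent to that endpoint is not high. The maximum is then at most the variation of $\{b_n\}$ over the block and the next cell, and these variations sum to $o(1)$. For the at most seven other blocks, the maximum is $o(1)$ because $\lim b_n\le3$.

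- **The second part of $Q_n$.** It is at most $C(3-b_n)_+A_nh_n/n^3$ and vanishes on high cells. So we need only consider blocks equal to a single cell $\mathcal C_k$.
  - If the preceding block is a single cell, (4.2) gives $\|x_s\|\le Ck^2\|v_s\|$. Then $A_nh_n\le Ck^4M$ on $\mathcal C_k$, and the contribution is at most $CM/k^3$.
  - Otherwise we use $A_nh_n\le n^2M$, which bounds the contribution by $CMk^{-1}\max_{\mathcal C_k}(3-b_n)_+$. Here either $k=k_0$, or $\mathcal C_{k-1}$ is high and the maximum is at most the variation of $\{b_n\}$ on $\mathcal C_{k-1}\cup\mathcal C_k$.

  In both cases the total is $o(1)M$.

By (4.7) and $\delta_n\to0$, we also have $|H_n-E_n|=o(1)M$. Consequently

$$|E_n-E_{n_1}|\le o(1)M\qquad(n_1\le n\le n_{j^*}).\tag{4.9}$$

At the first knot, $\kappa_{n_1}q_2=o(1)$ and $p_1\le n_1^2/\sigma_1\le Cn_1$. So (4.2) gives $\|z_{n_1}\|\ge\frac12\|v_{n_1}\|$ and $\|x_{n_1}\|\le Cn_1\|v_{n_1}\|$. It follows that $S_{n_1}\le CE_{n_1}$ and $E_{n_1}\ge U_1^2/8$. Lemma 2 and (4.9) now imply $M\le CE_{n_1}+o(1)M$.

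*Step 4: from the energy to the values.* Fix $k_0$ so large that the last inequality and (4.9) give $E_n\ge E_{n_1}/2$. As $j^*$ is arbitrary, this holds for all $n\ge n_1$. The number $U_1=1/D_1$ depends only on the first two blocks. Hence $S_n\ge c$ for all $n\ge n_1$, with $c$ independent of $N$.

Suppose that blocks $j-2,\dots,j+2$ are single cells. For $i\in\{j-1,j\}$, Lemma 4(b) gives $V_{i-1}\asymp U_i$ and $U_{i+1}\asymp V_i$. Then (4.4) gives $W_i\ge c(U_i^2+V_i^2)$, and (4.2) gives $S_{n_i}\le CA_{n_i}W_i$. By Lemma 4(c),

$$w_n\ge c/A_n\ge c\rho_n\qquad\text{on block }j.$$

This applies to the block containing $N$ and proves (4.6).

For the last assertion, omit the six knots imposed near $N$. It suffices to find infinitely many runs of five consecutive cells none of which is high. If there were only finitely many, then for large $k$ the maximum of $(3-b_n)_+$ on $\mathcal C_k$ would be at most the variation of $\{b_n\}$ on $\mathcal C_k\cup\dots\cup\mathcal C_{k+4}$. The series $\sum(3-b_n)_+/n$ would then converge, contrary to our assumption. □

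*Proof (Theorem 4).* Take $\gamma=1$. Let $\Lambda\ge2$ be an integer so large that $\nu=\sqrt{\Gamma/(16\Lambda)}$ satisfies

$$\nu<\frac12,\qquad b-\frac2\Gamma-\frac{4b\nu}3>0.\tag{4.10}$$

Take the knots $n_j=\Lambda j^2$, so that $P_j\sim2\Lambda j$. Let $\{m_i\}$ consist of the positive integers outside all the intervals $|n-n_j|<\nu P_j$. The long gaps have length $2\nu P_j+O(1)$, so

$$\limsup_i\frac{(m_{i+1}-m_i)^2}{m_i}=16\nu^2\Lambda=\Gamma.$$

Define $a_n$ by (3.3), choosing the finitely many initial terms in $(0,1]$, and apply Lemma 4.

Here $\Pi_j\to1$ and $P_{j+1}\sim P_j$. Lemma 4(b) gives $U_{j+1}\sim V_j$. The two equations (4.3) then give $V_j\sim U_j$ and $W_j\sim V_j^2/2$. Hence

$$Z_j:=w_{n_j}+K_{n_j}\sim\tfrac32V_j^2.$$

Write $n=n_{j-1}+uP_j$ with $0\le u\le1$. By (4.5) and (4.1), uniformly in $u$,

$$\|\zeta_j\|^2\sim\frac{6V_j^2}{P_j^2},\qquad K_n=\big(k(u)+o(1)\big)V_j^2,\qquad\text{where }k(u)=1-3u(1-u).$$

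In block $j$, the damping $1-a_n$ vanishes near the two knots. It equals $b/n$ on the central part, which corresponds to $\nu<u<1-\nu$ up to $o(1)$. At each of the two ends of the central part it is asymptotic to $b\nu P_j/n_j$. We have $P_j/n_j\sim2/j$ and

$$I:=\int_\nu^{1-\nu}k(u)\,du+2\nu k(\nu)=\frac12-3\nu^2+4\nu^3.$$

Since $r_n=R_{n+1}$, we obtain

$$Z_{j-1}-Z_j=\sum_{n=n_{j-1}}^{n_j-1}\big((1-a_n^2)K_n+R_{n+1}\big)=\frac{V_j^2}{j}\Big(4bI+\frac3{2\Lambda}+o(1)\Big).$$

Divide by $Z_j$, take logarithms and sum over $j$. Using $\log n_j\sim2\log j$, we find $Z_j=n_j^{-\beta+o(1)}$ with

$$\beta=\frac13\Big(4bI+\frac3{2\Lambda}\Big)=\frac{2b}3-4\nu^2\Big(b-\frac2\Gamma-\frac{4b\nu}3\Big).$$

By (4.10), $\beta<2b/3$. On block $j$ we have $\min\{W_{j-1},W_j\}\le w_n\le Z_{j-1}$, so $w_n=n^{-\beta+o(1)}$.

For the smooth example, take the Moreau envelope $\tilde g$ as smooth part, with $L=1$ and no non-smooth part. The iterates are unchanged. From $g\ge\langle G_n,\cdot\rangle$ we get $w_n-R_n\le\tilde g(x_n)\le w_n$, and $R_n=o(w_n)$ by the estimates above. □

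## Appendix

**Lemma 5** *Under (A) we have $\delta_n\to0$, $\chi_n\to0$ and $\sum\omega_n<\infty$. Moreover, uniformly for $n\ge s$ and $s$ large,*

$$\prod_{k=s}^{n-1}a_k\asymp\exp\Big(-\sum_{k=s}^{n-1}\frac{b_k}k\Big).$$

*Proof.* Since $a_k\le1$, (A) gives $\delta_{k+1}-\delta_k\le b_k/k+|\varepsilon_k|$. For $N\ge4$ put

$$l=\lfloor\sqrt N\rfloor,\qquad \tau_N=N^{-1/2}+\sum_{N/2\le k\le3N}|\varepsilon_k|.$$

For $N\le n\le2N$ and $1\le i\le l$, we then have

$$\delta_{n+i}-C\tau_N\le\delta_n\le\delta_{n-i}+C\tau_N.$$

Average over $i$. The sums of the $\delta_{n\pm i}$ telescope and $\phi$ is bounded, so $|\delta_n|\le C\tau_N$.

Returning to (A), we get $\chi_n\le C\tau_N$ for $N\le n<2N$. Summing (A) gives $\sum_{N\le n<2N}\chi_n\le C$. The numbers $\tau_N$ are summable along the powers of $2$, which proves the first three assertions.

The last assertion follows from $\log a_k=-(1-a_k)+O(\chi_k^2)$ for large $k$, because the partial sums of $1-a_k-b_k/k$ are bounded. □

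**Lemma 6** *Let $\sum u_n^2<\infty$ and $\tau>0$. Then one can write $u_{n+1}-u_n=\varepsilon_n+\phi_{n+1}-2\phi_n+\phi_{n-1}$ with $\sum|\varepsilon_n|<\infty$ and $\limsup|\phi_n|\le2\tau$.*

*Proof.* Let $\Psi_n=\sum_{k=1}^nu_k$ and $i_0=0$. Let $i_{l+1}$ be the first $n>i_l$ with $|\Psi_n-\Psi_{i_l}|\ge\tau$. Let $\bar\Psi$ interpolate $\Psi$ affinely between these indices, and let it be constant after the last one if there are only finitely many.

By the Cauchy–Schwarz inequality, the slope $c_l$ of $\bar\Psi$ on $[i_l,i_{l+1}]$ satisfies

$$\tau|c_l|\le c_l^2(i_{l+1}-i_l)\le\sum_{i_l<k\le i_{l+1}}u_k^2.$$

So the second differences $\varepsilon_n$ of $\bar\Psi$ are absolutely summable. Take $\phi=\Psi-\bar\Psi$. Then $|\phi_n|\le2\tau+|u_{i_{l+1}}|$ on $[i_l,i_{l+1}]$, and $|\phi_n|<\tau$ after the last index if there is one. Since $u_n\to0$, the result follows. □

## References

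1. Apidopoulos, V., Aujol, J.-F., Dossal, C.: The differential inclusion modeling FISTA algorithm and optimality of convergence rate in the case $b\le3$. SIAM J. Optim. **28**(1), 551–574 (2018)
2. Apidopoulos, V., Aujol, J.-F., Dossal, C.: Convergence rate of inertial Forward–Backward algorithm beyond Nesterov's rule. Math. Program. **180**, 137–156 (2020)
3. Attouch, H., Cabot, A.: Convergence rates of inertial forward–backward algorithms. SIAM J. Optim. **28**(1), 849–874 (2018)
4. Attouch, H., Cabot, A., Chbani, Z., Riahi, H.: Rate of convergence of inertial gradient dynamics with time-dependent viscous damping coefficient. Evol. Equ. Control Theory **7**(3), 353–371 (2018)
5. Attouch, H., Chbani, Z., Peypouquet, J., Redont, P.: Fast convergence of inertial dynamics and algorithms with asymptotic vanishing viscosity. Math. Program. **168**, 123–175 (2018)
6. Attouch, H., Chbani, Z., Riahi, H.: Rate of convergence of the Nesterov accelerated gradient method in the subcritical case $\alpha\le3$. ESAIM Control Optim. Calc. Var. **25**, Article 2 (2019)
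7. Attouch, H., Peypouquet, J.: The rate of convergence of Nesterov's accelerated forward–backward method is actually faster than $1/k^2$. SIAM J. Optim. **26**(3), 1824–1834 (2016)
8. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer (2017)
9. Bauschke, H.H., Tung, T.T.: FISTA converges only weakly. arXiv:2612.10287 (2026)
10. Beck, A., Teboulle, M.: A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM J. Imaging Sci. **2**(1), 183–202 (2009)
11. Bensoussan, A., Lions, J.-L., Papanicolaou, G.: Asymptotic Analysis for Periodic Structures. North-Holland (1978)
12. Boţ, R.I., Fadili, J., Nguyen, D.-K.: The iterates of Nesterov's accelerated algorithm converge in the critical regimes. arXiv:2510.22715 (2025)
13. Chambolle, A., Dossal, C.: On the convergence of the iterates of the "fast iterative shrinkage/thresholding algorithm". J. Optim. Theory Appl. **166**(3), 968–982 (2015)
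14. Chen, S., Shi, B., Yuan, Y.: On underdamped Nesterov's acceleration. arXiv:2304.14642 (2023)
15. Jang, U., Ryu, E.K.: Point convergence of Nesterov's accelerated gradient method: an AI-assisted proof. arXiv:2510.23513 (2025)
16. Ma, J., Zhang, J.: A lower bound for the heavy-ball method on smooth convex functions. arXiv:2609.08656 (2026)
17. Morteza, P.: Nonconvergent Nesterov trajectories for smooth convex objectives. arXiv:2612.36924 (2026)
18. Nesterov, Y.: A method of solving a convex programming problem with convergence rate $O(1/k^2)$. Sov. Math. Dokl. **27**, 372–376 (1983)
19. Nesterov, Y.: Introductory Lectures on Convex Optimization: A Basic Course. Kluwer (2004)
20. Su, W., Boyd, S., Candès, E.J.: A differential equation for modeling Nesterov's accelerated gradient method: theory and insights. J. Mach. Learn. Res. **17**(153), 1–43 (2016)
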